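# THE BRIDGE BEHIND LOCK-IN: WHICH TEAMS CAN TRAIN EVERY OPEN OPTION AT VANISHING TOLERANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that learns by playing, and must always field a nearly best lineup, can lose one option by training another. We determine exactly which lineup families can escape this at vanishing tolerance as learning slows. We assume lineups of equal size, additive performance, and durable skills bounded away from zero. Each of $m$ player–position pairs has its own learning curve and gains at most $\eta$ per round. The only obstruction is a configuration of three lineups and four pairs, a Wheatstone bridge. Without a bridge, a planner who does not know the curves can give any amount of practice to every pair that starts in a best lineup, while staying within a fraction $O(m\eta)$ of the current best performance. With a bridge, some starts and curves require a fixed positive tolerance, however small $\eta$ is and even if the curves are known. For concave curves, a known horizon and sufficiently slow learning, the same condition decides whether a safe learner with noisy feedback can have sublinear regret, against lineups made of those pairs, at every positive tolerance. Matroids and layered series–parallel networks have no bridge. An assignment problem has one exactly when some player has three usable positions.

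## 1 INTRODUCTION

Whoever is fielded today gets better, and this raises the standard that tomorrow's lineup has to meet. Anonymous (2026) modelled this loop with a *performance floor*: every lineup must be worth at least $1-\varepsilon$ times the best one currently available. For identical players, they found the exact tolerance $\varepsilon$ below which greedy play locks everyone in. They also gave a remedy. A team with one common learning curve can alternate between two disjoint lineups, at a tolerance proportional to the learning rate.

The remedy suggests that lock-in is a matter of timing. If the planner starts early and rotates often enough, perhaps everything can be trained at almost no cost in any one round. We ask when this is true for unequal learners and arbitrary rules for forming a lineup.

For example, take three players, Lena, Max and Noor. Max can swap positions with either teammate, and the three resulting lineups start out equally good. While Max practices Lena's position, Noor stays at her own and improves. While he practices Noor's, Lena improves. Suppose that these are the only skills that change, and that Lena and Noor improve twice as fast as Max. Each swap trails the unswapped lineup by some gap, and whichever lineup is played, the sum of the two gaps grows. By the time Max has gained $0.1$ at both positions, one of the swaps trails by at least $0.1$. Rotating more often changes nothing.

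These three lineups overlap like the three routes through a Wheatstone network, so we call the configuration a *bridge*. It is easy to see that a bridge causes trouble. Our main result is that it is the only obstruction, however complicated the family of lineups.

We make three contributions, all for durable skills, additive performance and lineups of equal size.

- **A dichotomy.** Without a bridge, all pairs that start in a best lineup can be trained along one schedule at tolerance $O(m\eta)$, for arbitrary unknown nondecreasing curves. With a bridge, the worst-case tolerance stays bounded away from zero as $\eta\to0$ (Theorem 1).
- **A classification of the standard families.** Two usable positions per player never create a bridge, and a third always does (Proposition 2). In the unrestricted assignment problem with $n\ge3$ players, even an exactly symmetric start can need tolerance of order $1/n$, however slow the learning (Proposition 3).
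- **The same dichotomy for safe learning.** Consider slow concave curves, noisy readings and a known horizon. Sublinear regret against lineups of initially open pairs is achievable at every positive tolerance exactly when there is no bridge (Theorem 2).

**Relation to prior work.** The floor and the question of preserving options come from Anonymous (2026), whose rotation guarantees cover two lineups with a common curve. Without the floor, our learning problem is a combinatorial rising bandit (Heidari et al., 2016; Song et al., 2026). Katariya et al. (2019) study per-round safety for combinatorial actions with fixed reward distributions. The Wheatstone network is the classical source of Braess's paradox, where excluded substructures and matroids also govern immunity (Milchtaich, 2006; Fujishige et al., 2017; Chen et al., 2026). In that literature use makes a resource worse, and the question is how an equilibrium responds to changes in cost or demand. Here use makes a resource better, and the question is whether a rotation that keeps every option alive exists at all. Appendix A gives further comparisons.

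## 2 MODEL: ARBITRARY LINEUPS AND UNEQUAL LEARNERS

There is a set $E$ of $m$ *pairs* and a family $\mathcal F$ of *lineups*. Each lineup is a set of $n$ pairs, and each pair lies in some lineup. In the *full assignment problem*, the pairs are player–position pairs and $\mathcal F$ consists of all $n!$ perfect matchings. In general $\mathcal F$ is arbitrary. We identify sets with their indicator vectors and write $v(M)=\sum_{e\in M}v_e$. Inequalities between vectors, addition of a scalar, and the product $\circ$ are coordinatewise.

Fix $s_{\min}\in(0,1)$. Each pair has a nondecreasing *learning curve* $f_e:\{0,1,\dots\}\to[s_{\min},1]$. If $e$ has been fielded $k$ times before round $t$, its skill is $s_e(t)=f_e(k)$. The curves are *$\eta$-slow* if $f_e(k+1)-f_e(k)\le\eta$ for all $e$ and $k$. They may have different speeds and ceilings, and they may pause. The exponential curves of Anonymous (2026) with rates at most $\eta$ are a special case.

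The performance of a lineup is $P(M,t)=\sum_{e\in M}s_e(t)$. Write $P^*(t)=\max_{M\in\mathcal F}P(M,t)$, and call $P^*(t)-P(M,t)$ the *deficit* of $M$.

**Definition 1 (Performance floor).** *A lineup is* floor-feasible *in round $t$ if its deficit is at most $\varepsilon P^*(t)$. A schedule is floor-feasible if this holds in each of its rounds.*

Since $ns_{\min}\le P^*(t)\le n$, a deficit of at most $\varepsilon ns_{\min}$ is always feasible, and a deficit above $\varepsilon n$ never is.

The planner starts with a *rating* $w\in\mathbb R^E$ satisfying $w\le s(0)\le w+\kappa$. When $\kappa=0$, the rating is the initial skill vector.

**Definition 2 (Open pair).** *A pair is* open at $v\in\mathbb R^E$ *if it lies in a lineup that maximizes $v(M)$. The* open pairs *are those open at $w$.*

If all initial skills lie in an interval of length $\kappa$, we can take $w$ constant, and then every pair is open. The goal is to train all open pairs along a single schedule.

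## 3 WHEN TRAINING ONE OPTION CLOSES ANOTHER

A *face* of a set family is the collection of its members that maximize some weight vector. Faces are thus the vertex sets of the nonempty faces of its convex hull.

**Definition 3 (Bridge).** *A* bridge *is a face with exactly three members $X,Y,Z$, together with four elements $a,b,c,d$ that occur in them as follows. A family with no bridge is* bridge-free.

| | $b$ | $a$ | $d$ | $c$ |
|---|---|---|---|---|
| $X$ | 1 | 1 | 0 | 0 |
| $Z$ | 0 | 1 | 1 | 0 |
| $Y$ | 0 | 0 | 1 | 1 |

In the example, $Z$ is the unswapped lineup, $b$ and $c$ are Max's two new positions, and $a$ and $d$ are Noor and Lena at their own positions.

**Theorem 1 (Bridge dichotomy).**

*(a) Let $\mathcal F$ be bridge-free, and let*
$$\varepsilon s_{\min}\ \ge\ \kappa+(m+1)\eta .$$
*For every $K$ there is a policy that, for all $\eta$-slow curves, gives every open pair at least $K$ practices within $mK$ rounds, all floor-feasible. The policy knows only $\mathcal F,w,\eta,K$ and the skill gains of the pairs it has fielded.*

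*(b) Let $\mathcal F$ have a bridge. There are a tolerance $\varepsilon_0>0$, a start $s(0)=w$ and two open pairs $b,c$ with the following property. For every $\eta>0$ there are concave $\eta$-slow curves and a number $K$ such that no floor-feasible schedule with $\varepsilon\le\varepsilon_0$ gives both $b$ and $c$ at least $K$ practices.*

Taking $K$ large in (a) qualifies every open pair whose curve reaches a given qualification bar. In (b), either pair alone can be trained at zero tolerance, because a best lineup stays best when repeated.

The linear dependence on $\eta$ in (a) is necessary whenever there are at least two lineups (Appendix B.5). So for each such family, the worst-case tolerance needed at $\kappa=0$ is either $\Theta(\eta)$ or $\Theta(1)$ as $\eta\to0$.

The main step is a static statement. Think of $\mathcal G$ as the lineups currently tied for best, $U$ as the pairs still to be trained, and $r$ as learning speeds. Playing each $M$ for time $\lambda_M$ raises the skills by $r\circ\sum_M\lambda_MM$.

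**Proposition 1 (Balanced rotation).** *Let $\mathcal G$ be a bridge-free family of subsets of $E$, let $\emptyset\ne U\subseteq\bigcup\mathcal G$, and let $r\in\mathbb R^E$ be strictly positive. There are coefficients $\lambda_M\ge0$ for $M\in\mathcal G$, not all zero, such that $g=r\circ\sum_M\lambda_MM$ satisfies:*

1. *$g(M)\le1$ for all $M\in\mathcal G$, with equality if $\lambda_M>0$;*
2. *each element of $U$ lies in some $M\in\mathcal G$ with $g(M)=1$;*
3. *each $M$ with $\lambda_M>0$ meets $U$.*

The lineups in this rotation stay best, no unfinished pair falls behind, and every round trains an unfinished pair. We find the rotation by taking the shortest growth vector, in a norm determined by $r$, that keeps $U$ open. The feasible set of this minimization is not convex, and in general the minimizer is not produced by any rotation. We show that such a failure forces a bridge (Appendices B.2 and B.3).

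**Why the curves need not be known.** The planner applies Proposition 1 to a fictitious team whose skills run slightly ahead of the real ones. Since the proposition holds for all speeds, the planner is free to choose the fictitious speeds. It slows a fictitious pair that is far ahead of its real counterpart and speeds up one that is about to be caught. This keeps the two teams close whatever the real curves do (Algorithm 1, Appendix B.4).

## 4 WHICH TEAMS HAVE A BRIDGE?

Suppose that players are eligible for only some positions. A position is *usable* for a player if some lineup assigns it to that player.

**Proposition 2 (Standard families).**

*(a) The perfect matchings of a bipartite eligibility graph are bridge-free if and only if every player has at most two usable positions.*

*(b) The bases of a matroid are bridge-free.*

*(c) The source–sink paths of a layered acyclic network, in which every arc lies on such a path, are bridge-free if and only if the network is series–parallel.*

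Part (b) covers choosing $n$ people from a pool, or filling each position from its own list of candidates. Part (a) shows that two positions per player, as in the rotation of Anonymous (2026), is the exact limit of a guarantee for all starts and curves.

Theorem 1(b) chooses a start at which the bridge lineups are the best ones. In the full assignment problem no such choice is needed.

**Proposition 3 (Symmetric start).** *Consider the full assignment problem with $n\ge3$, where all skills start at $\bar s=s_{\min}$. If $\varepsilon n<1-\bar s$, then for every $\eta>0$ there are concave $\eta$-slow curves and a number $K$ such that no floor-feasible schedule gives every pair more than $K$ practices.*

The order $1/n$ is right. If $\varepsilon n\bar s\ge2(1-\bar s)$, any pair can always be fielded by making one swap in a best lineup. Unequal curves are also essential: with a common curve, cyclic round-robin has deficit at most $n\eta$.

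For five players starting at $0.40$, the tolerance needed with a common curve therefore tends to zero with $\eta$. With unequal curves it can be at least $12\%$ for every $\eta$.

## 5 SAFE LEARNING UNDER UNCERTAIN SKILL

Now the planner sees only one reading of each fielded pair, equal to its current skill plus independent $\mathcal N(0,\sigma^2)$ noise. It knows the rating $w$ and the horizon $T$, and it has no tryouts. Let $P^\infty$ be the largest value of $\sum_{e\in M}f_e(\infty)$ over lineups $M$ made of open pairs. The *regret* is
$$R_T=TP^\infty-\sum_{t<T}P(M_t,t).$$
When $w$ is constant, $P^\infty$ is the best performance the team could approach with full knowledge and no floor.

**Theorem 2 (Safe learnability).**

*(a) Let $\mathcal F$ be bridge-free, $\varepsilon s_{\min}>\kappa$ and $\alpha\in(0,1)$. There are a number $\eta_0>0$, depending only on $\varepsilon s_{\min}-\kappa$, $m$, $\sigma$ and $\alpha$, and a policy with the following guarantee. For all concave $\eta_0$-slow curves, with probability at least $1-\alpha$, all $T$ rounds are floor-feasible and $R_T\le o(T)$. The $o(T)$ bound depends on the curves.*

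*(b) Let $\mathcal F$ have a bridge, take $w,\varepsilon_0$ from Theorem 1(b), and let $\varepsilon\le\varepsilon_0$. There is $\Delta>0$ such that, for every $\eta>0$, every $T$ and every policy, some concave $\eta$-slow curves make the policy violate the floor or suffer $R_T\ge\Delta T$ with probability at least $1/2$. This holds even for $\sigma=0$.*

*(c) Under the hypotheses of Proposition 3, with a constant rating, the conclusion of (b) holds with probability at least $1/(2n-2)$.*

Anonymous (2026) show that a planner who certifies each lineup before playing it can be starved of evidence. Part (a) gives conditions under which the season itself supplies enough evidence to train every open pair safely. Parts (b) and (c) describe a failure that even exact measurement of current skills cannot repair.

## 6 CONCLUSION

For durable skills and additive performance, lock-in has two sources. Coarse rotation creates gaps that vanish as the gain per round shrinks. A bridge can create gaps that no rotation removes, because training either of two options also trains the rival of the other. Whether the second source exists can be read from the triangular faces of the lineup polytope, before anything is known about the players.

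## SCOPE STATEMENT

The guarantees concern pairs that are open at the start, and they do not cover forgetting. The negative results are worst-case statements. They use pair-specific ceilings, including pairs that never improve, and $\varepsilon_0$ depends on $\mathcal F$. Each step of our policy is a finite computation, but we do not claim polynomial running time. We also do not claim that the factor $m+1$ is optimal.

## A RELATED WORK IN DETAIL

**Rising and conservative bandits.** Heidari et al. (2016), Metelli et al. (2022) and Song et al. (2026) bound regret for concave rising rewards when every action is always allowed. Our estimator uses growing windows, as the latter two do. Conservative bandits compare against an exogenous baseline, either cumulatively (Wu et al., 2016) or round by round in exchangeable action spaces (Katariya et al., 2019). Our benchmark rises with the learner's own play. Slivkins et al. (2025) characterize when greedy learning succeeds in stationary structured bandits. Their obstruction is one of identifiability, whereas Theorem 1(b) holds under full information.

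**Braess's paradox.** Milchtaich (2006) shows that the immune undirected two-terminal networks are the series–parallel ones. Fujishige et al. (2017) characterize immunity to the weak paradox by matroids. Chen et al. (2026) treat the strong paradox using forbidden minors. Our proofs do not use these results.

**Borrowed ideas.** The table in Definition 3 is the clutter $P_4$ of Seymour (1976), which we exclude on triangular faces. Our use of minimal transversals that meet each member exactly once is inspired by the theory of read-once functions (Gurvich, 1977; Eiter, 1994). For a matroid, the weights at which every element is open form its Bergman fan, up to sign (Ardila & Klivans, 2006). Staying inside such a set is a viability problem (Aubin, 1991). Steering by a fictitious system resembles control with a guide (Krasovskii & Subbotin, 1988).

## B COMPLETE PROOFS FOR SECTION 3

We use three standard facts about polytopes (Ziegler, 1995). A face of a face is a face. A proper face is the intersection of the facets containing it. Every facet of a facet is its intersection with another facet.

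In Appendices B.1–B.3, the members of a family need not have equal size.

### B.1 Faces and Traces

The *trace* of $\mathcal G$ on a set $B$ is $\mathcal G|_B=\{M\cap B:M\in\mathcal G\}$.

**Lemma 1 (Lifting).** *If three distinct sets form a face of $\mathcal G|_B$, then they are the traces of the three members of some face $\{X,Y,Z\}$ of $\mathcal G$. Faces and traces of bridge-free families are bridge-free.*

*Proof.* The members of $\mathcal G$ with one of the three traces form a face $\mathcal G'$. Choose a weight vector $v$ that gives distinct values to distinct sets. For each of the three traces take the $v$-best member with that trace, and call these $X,Y,Z$.

Three distinct 0/1 vectors are affinely independent. Hence some affine function $\psi$ of the coordinates in $B$ agrees with $v$ on $X,Y,Z$. The maximizers of $v-\psi$ in $\mathcal G'$ are exactly $X,Y,Z$.

A bridge in a trace therefore lifts to a bridge with the same four elements. A bridge in a face is already a bridge in $\mathcal G$. □

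### B.2 The Geometry of Bridge-Free Families

A family *covers* a set if its union contains that set. In this subsection, $\mathcal G$ is a bridge-free family of subsets of $B\neq\emptyset$ that covers $B$. We also assume that some strictly positive $g\in\mathbb R^B$ has $g(M)=1$ for all $M\in\mathcal G$. Put
$$Q=\operatorname{conv}\mathcal G,\qquad Q^+=\operatorname{aff}(Q)\cap\mathbb R^B_{\ge0}.$$
The set $Q^+$ is a polytope because $g$ is strictly positive.

Call a facet of $Q$ *covering* if its vertices cover $B$. Every other facet has the form $Q\cap\{y_e=0\}$, with defining inequality $y_e\ge0$. So if $Q$ has no covering facet, then $Q=Q^+$.

Let $\varphi\ge0$ be the inequality of a facet. A point $x\in\operatorname{aff}(Q)$ is *beneath*, *on* or *beyond* that facet according as $\varphi(x)$ is positive, zero or negative. A *transversal* of a family is a set that meets every member.

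**Lemma 2 (Transversals).** *Let $C$ be an inclusion-minimal transversal of $\mathcal G$. If some member meets $C$ at least twice, then so does some vertex of a covering facet.*

*Proof.* Among the sets $M\cap C$ of size at least two, choose an inclusion-minimal one, $A$. The members that avoid $C\setminus A$ form a face. Their traces on $C$ are singletons of $A$ or $A$ itself. Every singleton of $A$ occurs, because $C$ is minimal.

These traces are affinely independent, so any three of them form a face of the trace. Take distinct $a,d\in A$. Lemma 1 gives a face $\{X,Y,Z\}$ of $\mathcal G$ with
$$X\cap C=\{a\},\qquad Y\cap C=\{d\},\qquad Z\cap C=A.$$
This face is not a bridge, so $X\subseteq Y\cup Z$ or $Y\subseteq X\cup Z$. By symmetry, assume the first.

The segment $YZ$ is a face of $Q$, so some facet contains $Y$ and $Z$ but not $X$. If this facet were $Q\cap\{y_e=0\}$, then $e$ would lie in $X\setminus(Y\cup Z)$, which is empty. So the facet is covering, and its vertex $Z$ meets $C$ at least twice. □

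**Lemma 3 (Covering facets).** *Suppose that some strictly positive $x\in\operatorname{aff}(Q)$ is on or beyond every covering facet. Then $Q$ has no covering facet, and hence $Q=Q^+$.*

*Proof.* We use induction on $\dim Q$. In dimension zero there is nothing to prove. Suppose for contradiction that $Q$ has a covering facet.

*There is only one.* The barycenter of $\mathcal G$ is strictly positive and beneath every facet. Move from $x$ toward it, and let $x'$ be the first point that is on some covering facet $H$. Then $x'$ is strictly positive, lies in $\operatorname{aff}(H)$, and is on or beyond every covering facet of $Q$.

The vertices of $H$ satisfy the assumptions of this subsection. Each covering facet of $H$ is cut out by the inequality of another facet of $Q$, which must itself be covering. So the induction hypothesis applies to $H$ and $x'$. It shows that $H$ has no covering facet and equals $\operatorname{aff}(H)\cap\mathbb R^B_{\ge0}$.

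Being strictly positive, $x'$ lies in the relative interior of $H$. It is therefore beneath every other facet of $Q$. Hence $H$ is the only covering facet of $Q$.

*There must be another.* Let $\varphi\ge0$ be the inequality of $H$. The polytope $Q^+$ contains a neighborhood of $x'$ in $\operatorname{aff}(Q)$, so it has a vertex $W$ with $\varphi(W)<0$.

No other point $y\in Q^+$ has its support inside that of $W$. Otherwise both points $W\pm\tau(y-W)$ would lie in $Q^+$ for small $\tau>0$. Since $W\notin Q$, every member of $\mathcal G$ meets $B\setminus\operatorname{supp}W$. Choose $C\subseteq B\setminus\operatorname{supp}W$ to be a minimal transversal of the vertices of $H$.

Since $H$ has no covering facet, Lemma 2 shows that each vertex of $H$ meets $C$ exactly once. The affine function $y\mapsto y(C)-1$ thus vanishes on $H$, and it equals $-1$ at $W$. It is therefore a positive multiple of $\varphi$ on $\operatorname{aff}(Q)$. So every vertex of $Q$ outside $H$ meets $C$ at least twice.

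It follows that $C$ is a transversal of $\mathcal G$, and it is minimal because it is minimal for $H$. Lemma 2 now gives a covering facet of $Q$ with a vertex outside $H$. This is a contradiction. □

### B.3 Proof of Proposition 1

Let $\Omega$ be the set of $g\in\mathbb R^E_{\ge0}$ such that $g(M)\le1$ for all $M\in\mathcal G$ and the members with $g(M)=1$ cover $U$. It is a finite union of polyhedra, hence closed. It is also nonempty: start from zero and raise the coordinates in $U$ one at a time as far as the inequalities allow.

Choose $g\in\Omega$ minimizing $\sum_eg_e^2/r_e$, and put
$$\mathcal T=\{M\in\mathcal G:g(M)=1\},\qquad B=\operatorname{supp}g,\qquad x_e=g_e/r_e .$$
Then $\mathcal T$ is a face of $\mathcal G$, and $B\neq\emptyset$. It suffices to show that $x$ is a nonnegative combination of members of $\mathcal T$ and that every member of $\mathcal T$ meets $U$.

*Step 1: for each $e\in B$, the members of $\mathcal T$ that avoid $e$ do not cover $U$.* Otherwise we could lower $g_e$ slightly and remain in $\Omega$. In particular, $\mathcal T$ covers $B$.

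*Step 2: a first-order condition.* Let $h\in\mathbb R^E$ be nonnegative outside $B$. Suppose that $h(M)\le0$ for all $M\in\mathcal T$, and that the members of $\mathcal T$ with $h(M)=0$ cover $B$. We claim that
$$\langle x,h\rangle\ge0. \tag{1}$$

Raise the coordinates of $h$ in $U\setminus B$ one at a time, as far as the inequalities $h(M)\le0$ on $\mathcal T$ allow. This does not change $\langle x,h\rangle$, and afterwards the members of $\mathcal T$ with $h(M)=0$ cover $U$ too. Then $g+\tau h\in\Omega$ for all small $\tau>0$. The derivative of the objective in this direction is $2\langle x,h\rangle$, which proves (1).

*Step 3: the trace on $B$.* By Lemma 1 and Step 1, the family $\mathcal T|_B$ satisfies the assumptions of Appendix B.2. Let $Q$ be its convex hull. We regard vectors in $\mathbb R^B$ as zero outside $B$.

If a linear functional $h\in\mathbb R^B$ vanishes on $Q$, then (1) applied to $\pm h$ gives $\langle x,h\rangle=0$. Hence $x\in\operatorname{span}Q$, and $\hat x=x/\langle g,x\rangle$ is a point of $\operatorname{aff}(Q)$ that is strictly positive on $B$.

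Since $\langle g,y\rangle=1$ on $\operatorname{aff}(Q)$, every facet inequality can be written as $\langle h,y\rangle\le0$ with $h\in\mathbb R^B$. For a covering facet, (1) says that $\hat x$ is on or beyond it. Lemma 3 gives $Q=Q^+$. Equivalently, every nonnegative vector in $\operatorname{span}Q$ is a nonnegative combination of members of $\mathcal T|_B$.

For each $M\in\mathcal T$, this applies to the vector
$$x-\tau_M\,(M\cap B),\qquad\text{where }\tau_M=\min_{e\in M\cap B}x_e>0. \tag{2}$$

*Step 4: every member of $\mathcal T$ lies inside $B$.* Consider the linear program
$$\max\ \sum_{M\in\mathcal T}\lambda_M|M\setminus B|\quad\text{subject to}\quad\sum_{M\in\mathcal T}\lambda_M(M\cap B)=x,\quad\lambda\ge0 .$$
By (2), each $M\in\mathcal T$ has positive weight in some feasible solution. The program is bounded, since the constraints force $\sum_M\lambda_M=\langle g,x\rangle$.

Duality gives $p\in\mathbb R^B$ such that $p(M\cap B)\ge|M\setminus B|$ on $\mathcal T$ and $\langle p,x\rangle$ equals the optimum. Equality holds for the members used by an optimal $\lambda$, and these cover $B$. Apply (1) with $h=-p$ on $B$ and $h=1$ elsewhere. It shows that the optimum is at most zero.

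Hence $M\subseteq B$ for every $M\in\mathcal T$. In particular $U\subseteq B$, and every feasible $\lambda$ satisfies $x=\sum_M\lambda_MM$.

*Step 5: every member of $\mathcal T$ meets $U$.* Suppose that $M\in\mathcal T$ does not. The vector (2) is then positive on $U$ and zero at some $e\in B$. It is a nonnegative combination of members of $\mathcal T$. The members it uses avoid $e$ and cover $U$, contradicting Step 1. □

### B.4 Proof of Theorem 1(a)

We first turn balanced rotations into a rule for one round.

**Lemma 4 (One round).** *Let $\mathcal F$ be bridge-free, let $U\ne\emptyset$ be a set of pairs open at $z$, and let $u_e>z_e$ for all $e$. There are a vector $z'$ with $z\le z'\le u$ and a lineup $M$ such that:*

1. *every pair in $U$ is open at $z'$;*
2. *$M$ meets $U$ and is best for some vector between $z$ and $u$;*
3. *$z'_e\ge z_e+(u_e-z_e)/m$ for all $e\in M$.*

*Proof.* Put $r=u-z$, and let $\mathcal H$ be the set of lineups with property 2. Consider the vectors $x$ in the cone generated by $\mathcal H$ such that $x\le1$ and every pair in $U$ is open at $z+r\circ x$. They form a compact set containing zero. Choose one that maximizes $\sum_ex_e$, and put $z'=z+r\circ x$.

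Suppose that $x_e<1$ for all $e$. Apply Proposition 1 to $U$, $r$ and the face $\mathcal G$ of best lineups at $z'$. It gives a nonzero vector $x^\circ=\sum_M\lambda_MM$ that uses only lineups in $\mathcal H$. For small $\tau>0$, the best lineups at $z'+\tau\,r\circ x^\circ$ are the members of $\mathcal G$ that maximize $r\circ x^\circ$, and these cover $U$. So $x+\tau x^\circ$ contradicts the choice of $x$.

Hence $x_e=1$ for some $e$. By Carathéodory's theorem for cones, $x$ is a nonnegative combination of at most $m$ members of $\mathcal H$. The coefficients sum to at least $1$, so some member $M$ has coefficient at least $1/m$. Then $x\ge1/m$ on $M$, which is property 3. □

The policy runs on *estimates* $v(t)$. We require only that $v(0)=w$, and that $v(t+1)-v(t)$ lies in $[0,\eta]$ on $M_t$ and is zero elsewhere. Put $\gamma_t=(m+1-2^{-t})\eta$.

> **Algorithm 1 (Rotation with a fictitious team).** Set $z(0)=w$. In round $t=0,1,\dots$:
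>
> 1. Let $U_t$ be the open pairs with fewer than $K$ practices. Stop if there are none.
> 2. Apply Lemma 4 to $U_t$, $z(t)$ and $u=v(t)+\gamma_t$.
> 3. Field the resulting lineup $M_t$, and set $z(t+1)=z'$.

*The algorithm is well defined.* We show by induction that every pair in $U_t$ is open at $z(t)$, and that
$$v_e(t)\le z_e(t)<v_e(t)+\gamma_t\qquad\text{for all }e.$$
This holds at $t=0$. Openness is preserved by property 1, since $U_{t+1}\subseteq U_t$. The upper bound is preserved because $z(t+1)\le v(t)+\gamma_t$ and $\gamma_t<\gamma_{t+1}$. The lower bound is clear outside $M_t$. For $e\in M_t$, property 3 gives
$$z_e(t+1)\ge\Bigl(1-\frac1m\Bigr)z_e(t)+\frac{v_e(t)+\gamma_t}{m}\ge v_e(t)+\eta\ge v_e(t+1).$$

*It finishes.* Every round fields a pair in $U_t$, so there are at most $mK$ rounds.

*It respects the floor.* Suppose that $v(t)\le s(t)\le v(t)+\zeta$. The lineup $M_t$ is best for some $y$ with $v(t)\le y\le v(t)+(m+1)\eta$. For every lineup $M$,
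$$P(M,t)\le y(M)+n\zeta\le y(M_t)+n\zeta\le P(M_t,t)+n\bigl(\zeta+(m+1)\eta\bigr). \tag{3}$$
For Theorem 1(a), take $v(t)=w+s(t)-s(0)$ and $\zeta=\kappa$. Every deficit is then at most $\varepsilon ns_{\min}$. □

### B.5 Proof of Theorem 1(b)

Take a weight vector $w$ whose best lineups are exactly the lineups $X,Y,Z$ of a bridge. All lineups have the same size, so we may scale and shift $w$ into $[s_{\min},1)^E$. Choose $\Delta>0$ such that $w+3\Delta\le1$ and every other lineup trails by at least $11\Delta$. Put $\varepsilon_0=\Delta/(2n)$, so that a deficit of $\Delta$ is infeasible.

Given $\eta$, let $K=\lceil2\Delta/\eta\rceil$. Choose any $\beta_b,\beta_c\in\{1,3\}$, and define
$$f_e(k)=w_e+\begin{cases}2\Delta\min(k/K,\,1)&e\in\{a,d\},\\ \Delta\min(k/K,\,\beta_e)&e\in\{b,c\},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$
These curves are concave and $\eta$-slow. Their gains total at most $10\Delta$, so only $X,Y,Z$ are ever floor-feasible.

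Thus $b$ and $c$ are never fielded together. By symmetry, suppose that $b$ is the first of them to reach $K$ practices. Each of these practices used $X$, so $a$ has gained $2\Delta$, while $c$ has gained at most $\Delta$. The lineup $Y$ trails $Z$ by the gain of $a$ minus the gain of $c$, which is at least $\Delta$. This remains true until $c$ is fielded again, and only $Y$ could field it. So $c$ never reaches $K$ practices. □

*Remark (order $\eta$ is always needed).* Let $|\mathcal F|\ge2$. Choose a start $w\in[s_{\min},1)^E$ with exactly two best lineups $X,Y$. Let $\eta$ be small enough that $w+\eta\le1$ and all other lineups trail by at least $3\eta$. Let one pair in $X\setminus Y$ and one in $Y\setminus X$ gain $\eta$ at their first practice, with no other gains. If $\varepsilon<\eta/n$, every floor-feasible schedule repeats its first lineup forever. One of these two open pairs is never fielded.

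## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 2

*(a)* Keep only the usable edges. In any graph that is a union of perfect matchings, an edge at a vertex of degree one lies in every perfect matching and forms a component by itself. Every other component has minimum degree at least two and equally many players and positions.

If every player has degree at most two, these other components are cycles. The matching polytope is then a product of segments and has no triangular face.

Now let player $i$ have usable positions $r_1,r_2,r_3$. The matchings that give $i$ one of these positions form a face, and their traces on the three pairs $(i,r_j)$ are the three singletons. Lemma 1 gives a face $\{M_1,M_2,M_3\}$ with $(i,r_j)\in M_j$. Let $\Gamma$ be the union of these matchings.

The triangle is the smallest face containing its barycenter. By Birkhoff's theorem, it consists of all doubly stochastic matrices supported on $\Gamma$. The dimension of this set is the cycle rank of $\Gamma$, which is therefore two. The component containing $i$ has cycle rank $1+\sum_r(\deg r-2)$, summed over its positions. So at most one of its positions has degree three, and we may assume that $r_1$ and $r_2$ have degree two.

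Then $r_1$ has the same occupant in $M_2$ and $M_3$; call that pair $d$. Likewise $r_2$ has the same occupant in $M_1$ and $M_3$; call that pair $a$. With $b=(i,r_1)$ and $c=(i,r_2)$, the triple $(X,Y,Z)=(M_1,M_2,M_3)$ is a bridge.

*(b)* In a bridge, $\{X,Y\}$ is a face. By symmetric basis exchange (Brualdi, 1969), there is $e\in Y\setminus X$ such that $X-a+e$ and $Y-e+a$ are both bases. Their indicator vectors sum to those of $X$ and $Y$, so both lie in that face. But $X-a+e$ contains $b$ and not $a$, so it is neither $X$ nor $Y$.

*(c)* A single arc is bridge-free. A series composition gives a product of polytopes, and a triangular face of a product is a triangle in one factor times a vertex of the other. In a parallel composition, the three paths of a bridge lie in the same branch, since $X$ and $Y$ both share an arc with $Z$. By induction, series–parallel networks are bridge-free.

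A two-terminal acyclic network that is not series–parallel contains a subdivision of the Wheatstone digraph, whose arcs are $12,13,23,24,34$ (Duffin, 1965; Valdes et al., 1982). Join the source to vertex $1$, and vertex $4$ to the sink, by directed paths. By acyclicity, these paths are disjoint and meet the subdivision only at those two vertices. The resulting subnetwork has exactly three source–sink paths, and they form a face. Arcs $a,b,c,d$ from the subdivided arcs $12,24,13,34$, respectively, make it a bridge. □

### C.2 Proof of Proposition 3

Choose $\ell,\xi>0$ with $\varepsilon n+2\xi<\ell<1-\bar s$, and put $K=n!\,\lceil\ell/\eta\rceil$. The gains after $k$ practices are as follows.

- An *inner* pair $(i,r)$, with $i,r\ge2$, gains $\min(\eta k,\ell)$. It is *saturated* once it has gained $\ell$.
- Each of the $2n-2$ *border* pairs $(1,r)$ and $(i,1)$, with $i,r\ge2$, gains $\xi\min(k/K,1)$.
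- The pair $(1,1)$ gains nothing.

These curves are concave and $\eta$-slow. Each lineup consists either of $(1,1)$ and $n-1$ inner pairs, or of two border pairs and $n-2$ inner pairs.

Suppose that a floor-feasible schedule gives every border pair at least $K$ practices, and consider the first time this holds. Some border pair then has exactly $K$ practices. Each border pair lies in a lineup that has been fielded at least $\lceil\ell/\eta\rceil$ times, and the inner pairs of that lineup are saturated. Hence, for every inner player and every inner position, the graph of saturated pairs has a matching of size $n-2$ that misses it.

These matchings cannot be maximum. If they were, König's theorem would give a vertex cover of size $n-2\ge1$, and every maximum matching would meet each vertex of that cover. So the saturated pairs contain a matching of size $n-1$.

From then on, the best lineup has gained at least $(n-1)\ell$. A lineup containing a border pair has gained at most $(n-2)\ell+2\xi$, so its deficit exceeds $\varepsilon n$. No border pair is fielded again. □

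## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 2(a)

Put $\xi=(\varepsilon s_{\min}-\kappa)/2$. For $k\ge1$, let $j_k=\lfloor\sqrt k\rfloor$ and $\rho_k=j_k^{-1/3}$. After the $k$-th practice of $e$, let $\ell_e(k)$ be the average of its last $j_k$ readings, minus $\rho_k$.

*The good event.* Attach the noise variables in advance to each pair and practice number. Consider the event that, for all $e$ and all $k\ge k_0$, the average noise in this window is at most $\rho_k$ in absolute value. The event is certain if $\sigma=0$. Otherwise it fails with probability at most
$$2m\sum_{k\ge k_0}\exp\bigl(-j_k^{1/3}/(2\sigma^2)\bigr),$$
which is the tail of a convergent series. Choose $k_0\ge1$ such that this is at most $\alpha$ and $3\rho_{k_0}\le\xi$. Put $\eta_0=\xi/\max(k_0,m+1)$. We work on this event from now on.

Concavity gives $f_e(k)-f_e(k-j_k)\le j_k/k\le\rho_k$. Therefore
$$f_e(k)-3\rho_k\le\ell_e(k)\le f_e(k)\qquad(k\ge k_0). \tag{5}$$

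*The estimates.* Keep $v_e=w_e$ while $e$ has fewer than $k_0$ practices. After its $k$-th practice, for $k\ge k_0$, update
$$v_e\leftarrow\min\bigl\{v_e+\eta_0,\ \max\{v_e,\ell_e(k)\}\bigr\}.$$
These estimates meet the requirements of Algorithm 1 with $\eta=\eta_0$.

We claim that $v\le s\le v+\kappa+\xi$ at all times. For fewer than $k_0$ practices, this follows from $k_0\eta_0\le\xi$. Afterwards we use induction and (5). The new estimate is at most $\max\{v_e,\ell_e(k)\}\le f_e(k)$. It is at least $\min\{v_e+\eta_0,\ell_e(k)\}\ge f_e(k)-\kappa-\xi$.

*The policy.* Run Algorithm 1 with $K=\lceil\sqrt T\rceil$. Once it stops, field a best lineup for the current estimates in each round. Inequality (3) applies in both phases, with $\zeta=\kappa+\xi$. Every deficit is therefore at most $n(\kappa+2\xi)=\varepsilon ns_{\min}$.

*Regret.* Let $D=\lceil(\kappa+\xi)/\eta_0\rceil$ and $k=K-D$, and take $T$ large enough that $k\ge k_0$. After $k$ practices of $e$, we have $v_e\ge f_e(k)-\kappa-\xi$. By (5), all later values of $\ell_e$ are at least $f_e(k)-3\rho_k$. So $D$ further updates bring $v_e$ to at least this level.

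In the second phase, every open pair has had at least $K$ practices. The true value of the fielded lineup is at least its estimated value, which is at least the estimated value of the lineup defining $P^\infty$. The first phase lasts at most $mK$ rounds. Hence
$$R_T\le nmK+nT\Bigl(\max_e\bigl[f_e(\infty)-f_e(K-D)\bigr]+3\rho_{K-D}\Bigr)=o(T).\qquad\square$$

### D.2 Proof of Theorem 2(b)

Use the curves (4) with $(\beta_b,\beta_c)=(3,1)$ and with $(\beta_b,\beta_c)=(1,3)$. Run the policy on both instances with the same randomness. The runs agree up to and including the choice of the first lineup that gives $b$ or $c$ its $(K+1)$-th practice.

The event that $b$ gets this practice strictly before $c$ does is disjoint from the event with the roles reversed. Each has the same probability in both instances. By symmetry, assume that the first has probability at most $1/2$, and consider the instance $(3,1)$.

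Outside that event, a floor-feasible run gives $b$ at most $K$ practices. Otherwise both pairs would have more than $K$, contrary to Appendix B.5. In such a run, $X$ and $Y$ gain at most $3\Delta$, and $Z$ gains at most $4\Delta$. But $P^\infty=w(X)+5\Delta$. So $R_T\ge\Delta T$. □

### D.3 Proof of Theorem 2(c)

Run the policy on the instance of Appendix C.2. Count practices in the rounds before the first floor violation, or in all $T$ rounds if there is none. Some border pair always has at most $K$ of them. So a fixed border pair $e$ has at most $K$ with probability at least $1/(2n-2)$.

Change the gain of $e$ to $\min(\xi k/K,\,1-\bar s)$. The new curve is concave and $\eta$-slow, and it agrees with the old one for $k\le K$. On the event above, the run with the same randomness either makes the same floor violation or is unchanged throughout.

In the second case, every fielded lineup has gained at most $(n-1)\ell$. A lineup containing $e$ can eventually gain at least $(n-2)\ell+1-\bar s$. Hence $R_T\ge(1-\bar s-\ell)T$, and $\ell$ does not depend on $\eta$. □
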